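# Exact Limits on the Law of Large Graphs for Unbiased Estimators

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The mean of a sample of graphs is often estimated one edge at a time. This estimate is unbiased, but it does not improve as the graphs grow. The manuscript *Law of Large Graphs* (2016) [12], later developed into Tang et al. (2019) [18], shows that a low-rank approximation does much better. Consider a stochastic blockmodel (SBM) with $N$ vertices, block proportions $\rho$ and a fixed full-rank block matrix. For an edge between blocks $s$ and $t$, the ratio of the two mean squared errors is about $(1/\rho_s+1/\rho_t)/N$. However, the low-rank estimator is only asymptotically unbiased, and the blocks are held a fixed distance apart. We ask how small the ratio can be for an estimator that is exactly unbiased on all random dot product graphs (RDPGs) of the given dimension, and what happens when the blocks approach each other.

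The least variance of an unbiased estimator was characterized abstractly by Barankin (1949) [3], and studied for sparse vectors by Jung et al. (2011) [10]. For low-rank matrices, Tang and Nehorai (2011) [17] give lower bounds of Cramér–Rao and Chapman–Robbins type. The estimators of Chen et al. (2019) [5] and Xie and Xu (2023) [19] are asymptotically efficient for strong signals, but are not exactly unbiased. Király and Theran (2013) [11] use paths to estimate the logarithm of an entry of a rank-one matrix without bias. For weak signals, Deshpande et al. (2015) [6] and Lelarge and Miolane (2019) [13] determine the Bayes risk, which places no constraint on bias.

We find the exact asymptotic value of the best unbiased ratio in two families of dense SBMs, with the number $M$ of graphs fixed. For a fixed positive definite block matrix it is $(1/\rho_s+1/\rho_t)/N$, so the bias can be removed at no asymptotic cost. Our main results concern rank-two SBMs with equal expected degrees, whose edge probabilities differ by order $\lambda/\sqrt{MN}$. Above a critical value $\lambda_c$, and outside a countable set of $\lambda$, the rate $1/N$ survives with an explicit constant. Below $\lambda_c$, the best ratio converges to an explicit number strictly between 0 and 1, which depends on $M$. The critical value can lie strictly below the spectral threshold, and the limit then jumps.

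## 2 Model

We observe $M$ independent undirected graphs without self-loops on $N$ common vertices. Their adjacency matrices are $A^{(1)},\dots,A^{(M)}$, with average $\bar A$. In each graph the edges $\{k,l\}$ are present independently with probabilities $P_{kl}$. The target is $P_{12}$. Throughout, $M$ is fixed and $N\to\infty$.

### 2.1 Unbiased Estimators for Random Dot Product Graphs

An RDPG of dimension $d$ has $P=XX^T$ with $X\in\mathbb R^{N\times d}$ and off-diagonal entries in $[0,1]$. The rows $X_k$ are the latent positions. Let $\mathcal U_d$ be the class of real-valued estimators $T$ with $E_PT=P_{12}$ for every such $P$. It contains $\bar A_{12}$. We allow randomization, since averaging it out preserves unbiasedness and cannot increase the variance.

### 2.2 Stochastic Block Model with Weakly Separated Blocks

In an SBM, the labels $\tau_k\in\{1,\dots,K\}$ are drawn independently from a fixed positive probability vector $\rho$ and shared by all $M$ graphs, and $P_{kl}=B_{\tau_k\tau_l}$. The *weakly separated model* has

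$$B=p\,\mathbf 1\mathbf 1^T+\theta\,\nu\nu^T,\qquad \theta=\frac{\lambda\sigma}{\sqrt N},\qquad \sigma^2=\frac{p(1-p)}M. \tag{1}$$

Here $p\in(0,1)$, $\lambda>0$ and $\nu\in\mathbb R^K$ are fixed, with $\sum_k\rho_k\nu_k=0$ and $\sum_k\rho_k\nu_k^2=1$. Writing $x_k=\nu_{\tau_k}$, this is an RDPG with $X_k=(\sqrt p,\sqrt\theta\,x_k)$. The spectral, or Kesten–Stigum, threshold is $\lambda=1$.

Let $Z$ be an independent standard normal variable. Let $D(\gamma)$ be the Kullback–Leibler divergence of the law of $\sqrt\gamma\,x_k+Z$ from that of $Z$. Following [13], put

$$\Phi(r)=D(\lambda^2r)-\frac{\lambda^2r^2}4\quad(r\ge0),\qquad \lambda_c^{-2}=\sup_{\gamma>0}\frac{4D(\gamma)}{\gamma^2}.$$

We have $\gamma/2-\log K\le D(\gamma)\le\gamma/2$. A Hermite expansion at zero gives

$$D(\gamma)=\frac{\gamma^2}4+\frac{(Ex_k^3)^2-2}{12}\gamma^3+o(\gamma^3). \tag{2}$$

Hence $0<\lambda_c\le1$. If $\lambda<\lambda_c$, then $\Phi(r)<0$ for all $r>0$. If $\lambda>\lambda_c$, the maximizers of $\Phi$ are positive, and we call $\lambda$ *regular* when there is only one, denoted $q$.

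All but countably many $\lambda>\lambda_c$ are regular. Indeed, $u\mapsto\max_\gamma(D(\gamma)-u\gamma^2)$ is convex on $(0,\infty)$, and each maximizer $\gamma$ supplies the subgradient $-\gamma^2$.

### 2.3 Performance Evaluation: Optimal Relative Efficiency

As in [12], we condition on the blocks of the two endpoints and leave the other labels random:

$$\mathrm{RE}_{st}(T)=\frac{E[(T-P_{12})^2\mid\tau_1=s,\tau_2=t]}{B_{st}(1-B_{st})/M},\qquad \mathrm{RE}^*_{st}=\inf_{T\in\mathcal U_d}\mathrm{RE}_{st}(T),\qquad d=\operatorname{rank}B.$$

An estimator in the infimum may be tuned to $B$ and $\rho$, but it must be unbiased on every RDPG of dimension $d$. Some such constraint is needed, since the constant $B_{st}$ has no error.

## 3 Results

### 3.1 Theoretical Results

**Theorem 3.1** *Let $B$ be fixed and positive definite, with entries in $(0,1)$. Then*

$$\lim_{N\to\infty}N\cdot\mathrm{RE}^*_{st}=1/\rho_s+1/\rho_t.$$

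*One polynomial-time estimator in $\mathcal U_K$, which is given only $K$, attains this limit for all such $B$ and all $\rho,s,t$.*

When the blocks are weakly separated, the constant changes.

**Theorem 3.2** *In model (1), let $\lambda>\lambda_c$ be regular. Then*

$$\lim_{N\to\infty}N\cdot\mathrm{RE}^*_{st}=2+\frac{\nu_s^2+\nu_t^2}{q}+\frac1{\lambda^2q^2}.$$

To describe weaker signals, define $\psi_m$ and $\bar\psi_m$ by

$$\Psi(u)=\sum_{m\ge0}\psi_mu^m=\frac{\exp(-u/2-u^2/(4M))}{\sqrt{1-u}},\qquad \bar\psi_m=\psi_0+\dots+\psi_m.$$

**Theorem 3.3** *In model (1), let $\lambda<\lambda_c$. Then*

$$\lim_{N\to\infty}\mathrm{RE}^*_{st}=R_M(\lambda):=\frac1{\Psi(\lambda^2)}\sum_{m\ge0}\frac{\psi_m^2}{\bar\psi_m}\lambda^{2m}\in(0,1).$$

*If instead $\lambda=1$, then $\mathrm{RE}^*_{st}\to0$.*

Thus below $\lambda_c$ an unbiased estimator can beat $\bar A$ by a constant factor and no more. The factor does not depend on $p,\rho,\nu,s$ or $t$. Unlike the law in [12], it depends on the number of graphs:

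$$R_1(\lambda)=1-\frac{\lambda^6}7+O(\lambda^8),\qquad R_M(\lambda)=1-\frac{M-1}{5M-1}\lambda^4+O(\lambda^6).$$

### 3.2 Two-Block Examples

For $K=2$ we have $\nu_s^2=1/\rho_s-1$, so the constant in Theorem 3.2 is

$$2+\frac{1/\rho_s+1/\rho_t-2}{q}+\frac1{\lambda^2q^2}.$$

The bounds on $D$ and $\Phi(q)\ge\Phi(1)$ give $\lambda^2(1-q)^2\le4\log K$. The constant of [12] is therefore recovered as $\lambda\to\infty$.

For equal blocks, $\lambda_c=1$ and every $\lambda>1$ is regular, with $q$ the positive solution of $q=E\tanh^2(\lambda^2q+\lambda\sqrt qZ)$ [6, Section 3.2]. The theorems then cover every $\lambda>0$. The series in Theorem 3.3 converges at $\lambda=1$ (Section 6.5), so $R_M(\lambda)$ vanishes like a multiple of $\sqrt{1-\lambda^2}$.

If $\rho_1\rho_2<1/6$, then $(Ex_k^3)^2>2$, and (2) gives the known fact that $\lambda_c<1$ [13]. As $\lambda\uparrow\lambda_c$, the limiting relative efficiency tends to $R_M(\lambda_c)>0$. At every regular $\lambda>\lambda_c$, including those below the spectral threshold, $\mathrm{RE}^*_{st}$ has order $1/N$.

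## 4 Discussion

In the setting of Theorem 3.1, the law of large graphs can be made exactly unbiased, and its constant is then optimal. For two weakly separated blocks, the Cramér–Rao argument still gives only $(1/\rho_s+1/\rho_t)/N$. Theorems 3.2 and 3.3 show that this bound misses by a constant factor at regular $\lambda>\lambda_c$, and by a factor of order $N$ below $\lambda_c$.

The dimension must be correct. If $d>\operatorname{rank}P$, then $P+\alpha(e_1+e_2)(e_1+e_2)^T$ is an RDPG of dimension $d$ for small $\alpha\ge0$. Only the edge $\{1,2\}$ is affected, so the Cramér–Rao inequality gives $\mathrm{RE}_{st}(T)\ge1$ on $\mathcal U_d$.

Our estimators are designed for asymptotic analysis and may leave $[0,1]$. Those for model (1) are tuned to its parameters. The one for Theorem 3.2 also samples from a posterior, and we make no claim about its running time. Non-regular $\lambda$, the point $\lambda_c$ when $\lambda_c<1$, sparse graphs and several weak directions remain open.

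## 5 Methods

### 5.1 Algorithm: Unbiased Low-Rank Estimate

**Algorithm 1**

1. Put $h=2\lfloor N^{0.99}\rfloor$. Split $\{3,\dots,N\}$ uniformly at random into a set $\mathcal W$ and six *probe sets*, all of size $h$, and a remainder $\mathcal V$.
2. (Pilot.) Use only edges inside $\mathcal V$ and edges from $\mathcal W$ to $\{3,\dots,N\}$ to form $N\times d$ matrices $U$ and $V_r,V_r'$, for $r=0,1,2$. The matrix $U$ is supported on $\mathcal V$. Each of the other six is supported on its own probe set and has columns with disjoint supports.
3. Compute $a=U^T\bar Ae_1$, $b=U^T\bar Ae_2$ and
$$G_r=V_r^T\bar AU,\quad G_r'=U^T\bar AV_r',\quad\Gamma_r=V_r^T\bar AV_r',\quad\Delta_r=\det G_r\det G_r'.$$
4. If Step 1 or 2 cannot be carried out, or $|\Delta_0|<1/N$, return $\bar A_{12}$.
5. Otherwise return $T_2$, where $T_0=\bar A_{12}$ and
$$T_r=T_{r-1}-\Delta_0^{-1}\left(\Delta_rT_{r-1}-a^T\operatorname{adj}(G_r)\,\Gamma_r\operatorname{adj}(G_r')\,b\right).$$

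The pilots are specified in Sections 6.1 and 6.3.

**Lemma 5.1** *For any pilot, Algorithm 1 belongs to $\mathcal U_d$.*

*Proof.* Condition on the split, the pilot and $\Delta_0$. The quantities $\bar A_{12},a,b$ and $G_r,G_r',\Gamma_r$ for $r=1,2$ use disjoint sets of unread edges, so they are independent. The rows of $G_r$ are independent, as are the columns of $G_r'$. Expectation therefore commutes with their determinants and adjugates.

Put $u=X^TU$, $v=X^TV_r$ and $v'=X^TV_r'$. If $ET_{r-1}=P_{12}$, the bracket in Step 5 has mean

$$\det(v^Tu)\det(u^Tv')\,X_1^TX_2-X_1^Tu\operatorname{adj}(v^Tu)\,v^Tv'\operatorname{adj}(u^Tv')\,u^TX_2=0.$$

Induction on $r$ finishes the proof. ∎

### 5.2 Estimators from Paths and Cycles

Below $\lambda_c$ we use a different construction. A *colored edge* is a vertex pair $e$ together with a graph index $\mu$. Two differently colored edges on the same pair form a cycle of length two. There are asymptotically $w_k(MN)^k$ colored cycles of length $k$, where

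$$w_2=(1-1/M)/4,\qquad w_k=1/(2k)\quad(k\ge3).$$

When $M=1$ we omit the index $k=2$. Note that $\Psi(u)=\exp\sum_kw_ku^k$.

Call the vertices other than 1 and 2 *free*. A set $F$ of colored edges has *shape* $(a,\mathbf n)$ if it is a vertex-disjoint union of a path from 1 to 2 with $a\ge0$ interior vertices and $n_k$ cycles of each length $k$. It then has $m=a+\sum_kkn_k$ free vertices and $m+1$ edges.

Give each of the $2m+2$ edge ends its own *partner* vertex, all partners being distinct and outside $F$. For an edge $(\{u,v\},\mu)$ whose ends have partners $u',v'$, form the minor

$$\frac{A^{(\mu)}_{uv}A^{(\mu)}_{u'v'}-A^{(\mu)}_{uv'}A^{(\mu)}_{u'v}}{p\sqrt{p(1-p)}}. \tag{3}$$

Let $\tilde S_{a,\mathbf n}$ be $N^{m/2}M^{(m+1)/2}$ times the average of the product of these minors, over all $F$ of that shape and all choices of partners.

**Lemma 5.2** *Let $g_a(c)=1_{\{a=0\}}+\sum_{\mathbf n}b_{a,\mathbf n}c^{\mathbf n}$ be finitely many polynomials in $c=(c_2,c_3,\dots)$ such that*

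$$\sum_az^ag_a(z^2,z^3,\dots)=1\quad\text{for all }z. \tag{4}$$

*Then $T=\bar A_{12}+\sigma\sum b_{a,\mathbf n}\tilde S_{a,\mathbf n}$ belongs to $\mathcal U_2$ whenever $N$ is large enough for it to be defined.*

*Proof.* The minors in a product use disjoint observations. The numerator of (3) has mean $\det(X_u,X_{u'})\det(X_v,X_{v'})$. The mean of the product is thus a product over edge ends, and does not depend on how the ends are joined. Each free vertex has two ends, and vertices 1 and 2 have one each. So $E\tilde S_{a,\mathbf n}$ depends on the shape only through $m$. By (4), the coefficients $b_{a,\mathbf n}$ with any given $m$ sum to zero. ∎

### 5.3 Outline for Proof of Optimal Relative Efficiency

The two constructions give the upper bounds. For the lower bounds we differentiate the unbiasedness identity, as in Bhattacharyya (1946) [4], and apply Bessel's inequality.

Above $\lambda_c$, the resulting scores involve the unknown vector $x$. We show that $x$ can be replaced by an estimate of normalized squared length $q$, using overlap bounds of El Alaoui and Krzakala (2018) [7].

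Below $\lambda_c$, we use the cycle expansion of the likelihood ratio, which goes back to Aizenman et al. (1987) [1] and was developed for dense SBMs by Banerjee (2018) [2]. El Alaoui et al. (2020) [8] established the log-normal limit up to $\lambda_c$ for Gaussian noise. We need the limit for graphs, jointly with path statistics and with bounded negative moments. For the negative moments we adapt an argument of Talagrand (2003) [16, Chapter 2].

## 6 Appendix

An event holds *w.o.p.* (with overwhelming probability) if it fails with probability $O(N^{-c})$ for every $c$. Bounds asserted w.o.p. for sums follow from Hoeffding's inequality, with or without replacement, and union bounds. Conditioning on $\tau_1,\tau_2$ preserves such statements.

For vectors of length $n$, write $(u,v)=u^Tv/n$. For $e=\{k,l\}$, write $x_e=x_kx_l$. The score for $P_e$ is $\omega_e=M(\bar A_e-P_e)/(P_e(1-P_e))$.

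We use one fact about Algorithm 1 twice. Suppose that w.o.p. Step 5 is reached, $T^*=O(1)$, and for $r=1,2$,

$$\Delta_r/\Delta_0=1+O(N^{-0.4}),\qquad a^TG_r^{-1}\Gamma_rG_r'^{-1}b=T^*+O(N^{-0.7}). \tag{5}$$

Then $T_r-T^*=(1-\Delta_r/\Delta_0)(T_{r-1}-T^*)+O(N^{-0.7})$, so $T_2=T^*+O(N^{-0.7})$ w.o.p. With our pilots the output is always bounded by a power of $N$, so the exceptional events do not affect $N\cdot\mathrm{RE}$.

### 6.1 Proof of Theorem 3.1

*Lower bound.* Condition on $\tau$, and put $v=B_{st}(1-B_{st})/M$. Let $\Sigma_1$ be the sum of $\omega_{1k}$ over the $n_1$ vertices $k\ne1$ in block $t$. Let $\Sigma_2$ be the sum of $\omega_{2k}$ over the $n_2$ vertices $k\ne2$ in block $s$.

The $K$ latent positions are linearly independent. We can therefore move $X_1$ so that $P_{1k}$ changes by $\alpha1_{\{\tau_k=t\}}$, and similarly for $X_2$. Differentiating in $\alpha$ gives $E[(T-P_{12})\Sigma_i]=1$ for $T\in\mathcal U_K$. Also $E\Sigma_i^2=n_i/v$ and $E\Sigma_1\Sigma_2=1/v$. Cauchy–Schwarz against $\Sigma_1/n_1+\Sigma_2/n_2$ yields

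$$\frac{E[(T-P_{12})^2\mid\tau]}v\ge\frac{(1/n_1+1/n_2)^2}{1/n_1+1/n_2+2/(n_1n_2)}.$$

Multiply by $N$ and apply Fatou's lemma.

*Upper bound.* The pilot uses the common-neighbor distance of Zhang et al. (2017) [20]. Among vertices outside $\mathcal W\cup\{1,2\}$, declare $k$ and $l$ equivalent if

$$\max_{j\notin\mathcal W\cup\{1,2,k,l\}}\Big|h^{-1}\sum_{i\in\mathcal W}(\bar A_{ki}-\bar A_{li})\bar A_{ji}\Big|\le N^{-1/4}.$$

W.o.p. each average is within $N^{-0.4}$ of $(e_{\tau_k}-e_{\tau_l})^TB\operatorname{diag}(\rho)Be_{\tau_j}$. This matrix is invertible, so the relation recovers the blocks. Let the columns of $U,V_r,V_r'$ be the class indicators on the respective sets, normalized to sum to one. The pilot fails unless there are $K$ equivalence classes, each meeting all seven sets.

Up to a common relabeling, $G_r,G_r',\Gamma_r=B+O(N^{-0.7})$ w.o.p. Thus (5) holds with $T^*=a^TB^{-1}b$. The errors $a-Be_s$ and $b-Be_t$ are $O(N^{-0.4})$ w.o.p., so

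$$T_2-B_{st}=(a_t-B_{st})+(b_s-B_{st})+O(N^{-0.7}).$$

Given the labels and a correct pilot, the two terms are independent and centered. Their variances are asymptotic to $v/(N\rho_t)$ and $v/(N\rho_s)$. ∎

### 6.2 Overlaps

From now on we work in model (1). Let $E_0$ denote expectation when every edge probability is $p$. Put

$$\xi_e^\mu=\frac{A_e^{(\mu)}-p}{\sqrt{p(1-p)}},\qquad\delta=\frac\lambda{\sqrt{MN}},\qquad\ell_y=\prod_{e,\mu}(1+\delta y_e\xi_e^\mu).$$

Thus $\ell_y$ is the likelihood ratio when $x=y$. Let $E_y$ denote averaging over $y$ drawn from the prior of $x$.

**Lemma 6.1** *Restrict the graphs to $n=N-o(N)$ vertices, and fix $\epsilon>0$.*

*(a) If $\lambda<\lambda_c$, there is $c>0$ such that $E_y[\ell_y1_{\{|(x,y)|>\epsilon\}}]\le e^{-cN}$ w.o.p.*

*(b) If $\lambda>\lambda_c$ is regular, a posterior draw $y$ satisfies $\big||(x,y)|-q\big|\le\epsilon$ w.o.p.*

*Proof.* Define

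$$\mathcal Z(I)=E_y\Big[1_{\{(x,y)\in I\}}\exp\sum_e\Big(y_eJ_e-\frac{\lambda^2y_e^2}{2n}\Big)\Big].$$

First let the $J_e$ be independent $\mathcal N(\lambda^2x_e/n,\lambda^2/n)$ variables given $x$. We use two results of [7], valid for bounded priors; their $\lambda$ is our $\lambda^2$. Theorem 1 there states that $n^{-1}E\log\mathcal Z(\mathbb R)\to\max\Phi$. Proposition 3, with its free parameter set to $|r|$, and Lemma 6 give

$$n^{-1}E[\log\mathcal Z([r,r+\eta))\mid x]\le\Phi(|r|)+\lambda^2\eta^2/2+o(1) \tag{6}$$

for fixed $r$ and $\eta>0$, whenever the empirical law of $x$ tends to the prior. Changing one $x_k$ changes $E[\log\mathcal Z(\mathbb R)\mid x]$ by $O(1)$. By the bounded differences inequality, this conditional mean is w.o.p. within $\eta n$ of $n\max\Phi$.

For the graphs, take $J_e=\delta\sum_\mu\xi_e^\mu$. These variables are $O(N^{-1/2})$, and their conditional means and variances match the Gaussian ones up to $o(1/N)$. For a nonempty restriction $I$, the first three derivatives of $\log\mathcal Z(I)$ in each $J_e$ are bounded. Replacing the variables one at a time therefore changes its conditional mean by $o(N)$. This is Lindeberg's method, as used in [6]. By bounded differences, $\log\mathcal Z(I)$ is w.o.p. within $\eta n$ of its conditional mean.

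A union bound over the at most $K^n$ vectors $y$ gives $\max_y|\sum_{e,\mu}y_e^2((\xi_e^\mu)^2-1)|=O(N^{3/2})$ w.o.p. By Taylor expansion, $\log\ell_y$ then differs from the exponent in $\mathcal Z$ by $o(N)$, uniformly in $y$.

Finally, cover the overlaps excluded in (a) or (b) by finitely many intervals of small length $\eta$, and apply (6). On these intervals $\Phi(|r|)$ is bounded away from $\max\Phi$, which is zero in case (a). In case (b), divide by $E_y\ell_y$. ∎

**Lemma 6.2** *In the setting of Lemma 6.1(b), there is a randomized estimate $\hat x$, with entries bounded by $\max_k|\nu_k|$, such that w.o.p.*

$$|(\hat x,\mathbf 1)|\le\epsilon,\qquad|(\hat x,\hat x)-q|\le\epsilon,\qquad\big||(\hat x,x)|-q\big|\le\epsilon.$$

*Proof.* Take a large fixed number of independent posterior draws. Together with $x$, they are exchangeable. Hence w.o.p., to any fixed accuracy, each of these vectors has $(y,y)=1$ and $(y,\mathbf 1)=0$, and each pair has overlap $\pm q$.

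At most $1+1/q$ of them can have pairwise negative overlaps, since their sum has nonnegative squared length. Fix $j$. By Ramsey's theorem, enough draws will contain $2j$ with pairwise positive overlaps. Let $\hat x$ be their average, or zero if there are none. To the chosen accuracy, $(\hat x,\hat x)=q+O(1/j)$.

Divide these $2j$ draws by the sign of their overlap with $x$, and suppose the smaller group has $i\ge1$ members. The difference $v$ of the two group averages has $(v,v)\le2/i$ and $|(v,x)|=2q$, again to the chosen accuracy. Cauchy–Schwarz gives $i\le1/q^2$. Thus $|(\hat x,x)|=q+O(1/j)$, and it remains to take $j$ large. ∎

### 6.3 Proof of Theorem 3.2

Fix a small $\epsilon>0$. In both halves we let $N\to\infty$ and then $\epsilon\to0$.

*Upper bound.* Compute $\hat x$ on $\mathcal V\cup\mathcal W$, without reference to how this set is split. Let $\tilde x$ be its restriction to $\mathcal V$, centered to sum to zero. Set $U=|\mathcal V|^{-1}[\mathbf 1,\ \theta^{-1/2}\tilde x]$ on $\mathcal V$. For a probe vertex $k$, put

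$$g_k=(\theta h)^{-1}\sum_{l\in\mathcal W}\hat x_l(\bar A_{kl}-p).$$

Halve each probe set. The first column of its matrix is $2/h$ on the first half. The second column is $(2/h)\theta^{-1/2}g$ on the second half, centered to sum to zero there.

Let $\kappa=|\mathcal V|^{-1}\sum_{\mathcal V}\tilde x_kx_k$ and $\kappa'=h^{-1}\sum_{\mathcal W}\hat x_lx_l$. W.o.p. both have absolute value $q+O(\epsilon)$. Each $g_k$ equals $\kappa'x_k$ plus a conditionally independent, centered sub-Gaussian error of scale $O(N^{0.005})$. Hence w.o.p. the first columns of the seven matrices have Euclidean norm $O(N^{-0.495})$, the second columns have norm $O(N^{-0.235})$, and

$$X^TU=\begin{pmatrix}\sqrt p&0\\O(N^{-0.7})&\kappa\end{pmatrix},\qquad X^TV_r,\ X^TV_r'=\begin{pmatrix}\sqrt p&0\\O(N^{-0.7})&\kappa'+O(N^{-0.4})\end{pmatrix}.$$

For columns $u,v$ of different matrices, $|u^T(\bar A-P)v|\le N^{0.01}\|u\|\|v\|$ w.o.p. Therefore

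$$G_r,\ G_r'=\begin{pmatrix}p+O(N^{-0.7})&O(N^{-0.7})\\O(N^{-0.7})&\kappa\kappa'+O(N^{-0.4})\end{pmatrix},$$

and the same holds for $\Gamma_r$ with $\kappa'^2$ in place of $\kappa\kappa'$. Also $a_1,b_1\in[0,1]$, and $a_2,b_2=O(N^{-0.24})$ w.o.p. So (5) holds with $T^*=a_1b_1/p+a_2b_2/\kappa^2$.

For $i=1,2$, put

$$\eta_i=\frac1{|\mathcal V|}\sum_{k\in\mathcal V}(\bar A_{ik}-P_{ik}),\qquad\zeta_i=\frac1{\theta\kappa|\mathcal V|}\sum_{k\in\mathcal V}\tilde x_k(\bar A_{ik}-P_{ik}).$$

Then w.o.p.

$$T_2-P_{12}=\eta_1+\eta_2+\theta(x_2\zeta_1+x_1\zeta_2+\zeta_1\zeta_2)+O(N^{-0.7}).$$

Given the labels and the pilot, the pairs $(\eta_i,\zeta_i)$ are centered and independent. Within a pair the correlation is $o(1)$, because $\tilde x$ sums to zero. Finally $\operatorname{Var}\eta_i\sim\sigma^2/N$ and $\operatorname{Var}\zeta_i=1/(\lambda^2q)+O(\epsilon)$. Since $\theta^2=\lambda^2\sigma^2/N$, this gives the stated constant up to $O(\epsilon)$.

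*Lower bound.* Let $T\in\mathcal U_2$ and $Y=\sqrt N(T-P_{12})/\sigma$, so that $EY^2\sim N\cdot\mathrm{RE}_{st}(T)$. Passing to a subsequence, we may assume that $EY^2$ is bounded. For $v$ indexed by $\{3,\dots,N\}$, put

$$\Omega_i(v)=\sigma N^{-1/2}\sum_{k\ge3}v_k\omega_{ik}.$$

Move $X_i$ to $(\sqrt p+\alpha_i/\sqrt p,\ \sqrt\theta(x_i+\beta_i))$ for $i=1,2$. Apply $\partial_{\alpha_i}$, $\partial_{\beta_i}$ and $\partial_{\beta_1}\partial_{\beta_2}$ to the unbiasedness identity at zero, and average over the other labels. This gives

$$E[Y\Omega_i(\mathbf 1)]\to1,\qquad E[Y\Omega_i(x)]\to x_{3-i},\qquad E[Y\Omega_1(x)\Omega_2(x)]\to1/\lambda. \tag{7}$$

The omitted terms involve derivatives of the likelihood of the pair $\{1,2\}$. In this normalization they are $O(N^{-1/2})$, by Cauchy–Schwarz.

Compute $\hat x$ on $\{3,\dots,N\}$. Let $\mathcal G$ be generated by the graphs on that set, $\hat x$, and the sign of $(\hat x,x)$. Flip $\hat x$ so that this sign is nonnegative. Let $x'$ be a conditionally independent copy of $x$ given $\mathcal G$.

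We claim that $(x,x')\le q+\epsilon$ w.o.p. Before the sign is revealed, let $\pi_\pm$ be its posterior probabilities. Let $b_\pm\le\pi_\pm^2$ be the probability that two independent posterior draws both have that sign and violate the claim. The conditional failure probability is $\sum b_\pm/\pi_\pm\le\sum\sqrt{b_\pm}$, so the claim follows from Lemma 6.1(b).

Put $v=x-\hat x$ and $v'=x'-\hat x$. Then $(v,v')\le4\epsilon$ and $|(v,\hat x)|\le2\epsilon$ w.o.p. On the other hand, $E(v,v')\ge0$ by conditional independence. Since $x'=v'+\hat x$,

$$E|(v,v')|+E|(v,x')|=O(\epsilon)+o(1). \tag{8}$$

We now replace $x$ by $\hat x$ inside the scores in (7). The errors are $E[Yf_x]$, where $f_x$ is one of

$$\Omega_1(v),\quad\Omega_2(v),\quad\Omega_1(v)\Omega_2(x),\quad\Omega_1(\hat x)\Omega_2(v).$$

Let $\bar f$ be the conditional mean of $f_x$ given $\mathcal G$ and all the graphs. Let $\Lambda_x$ be the likelihood ratio of the edges $\{i,k\}$ with $i\le2<k$, and let $E_0$ act on these edges only. Bayes' formula and Cauchy–Schwarz give

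$$(E|\bar f|)^2\le E\,E_0[f_x\Lambda_x\,f_{x'}\Lambda_{x'}].$$

The inner expectation factorizes over the two rows. Row $i$ has probabilities $p+\sigma y_k/\sqrt N$ with $y=\lambda x_ix$. Multiplying its likelihood ratio by $\Omega_i(u)$ differentiates it in the direction $u$. Two such ratios have inner product $\prod_k(1+y_ky_k'/(MN))^M$, which is bounded. Its mixed derivative in bounded directions $u,u'$ is that product times

$$(u,u')+(u,y')(y,u')+o(1).$$

Both row factors are therefore bounded, and one of them has $u=v$, $u'=v'$. By (8), $E|\bar f|=O(\sqrt\epsilon)+o(1)$. Also $\|\bar f\|_4\le\|f_x\|_4=O(1)$. Interpolation gives $|E[Yf_x]|\le\|Y\|_2\|\bar f\|_2=O(\epsilon^{1/6})+o(1)$.

Consider the five variables

$$\Omega_1(\mathbf 1),\quad\Omega_2(\mathbf 1),\quad\Omega_1(\hat x),\quad\Omega_2(\hat x),\quad\Omega_1(\hat x)\Omega_2(\hat x).$$

Their Gram matrix tends to $\operatorname{diag}(1,1,q,q,q^2)$. Their inner products with $Y$ tend to $1,1,\nu_t,\nu_s,1/\lambda$. Bessel's inequality completes the proof. ∎

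### 6.4 Limits of Path and Cycle Statistics

For a set $F$ of colored edges, let $\xi^F$ be the product of its variables $\xi_e^\mu$. These monomials are orthonormal under $E_0$. Let $S_{a,\mathbf n}$ be $N^{m/2}M^{|F|/2}$ times the average of $\xi^F$ over shape $(a,\mathbf n)$, where $m$ counts the free vertices. Define $S_{\mathbf n}$ in the same way for vertex-disjoint cycles on free vertices, with no path.

Let $C_k\sim\mathcal N(0,1/w_k)$ and $\Pi_a\sim\mathcal N(0,1)$ for $a\ge1$. Let $\Pi_0$ have the law of $(\bar A_{12}-p)/\sigma$ under $E_0$. Take all these variables independent. Write ${:}g(C){:}$ for the Wick ordering of a polynomial, which replaces each power of $C_k$ by the monic Hermite polynomial for its variance.

**Lemma 6.3** *Under $E_0$, jointly in distribution and in all mixed moments,*

$$S_{\mathbf n}\to{:}C^{\mathbf n}{:},\qquad S_{a,\mathbf n}\to\Pi_a\,{:}C^{\mathbf n}{:},\qquad\tilde S_{a,\mathbf n}-S_{a,\mathbf n}\to0.$$

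*Proof.* The first two limits are a rooted form of a result of Janson (1994) [9]. The pair $\{1,2\}$ is independent of the rest and factors out. A term in a mixed moment vanishes unless every colored edge, and hence every free vertex, occurs in at least two factors. Terms in which a free vertex occurs in three or more factors contribute $O(N^{-1/2})$.

In the remaining terms, two factors that share a free vertex share both edges at it, and so share the whole component. This is Wick's pairing rule, with no pairing inside a factor. Thus the moments converge. The single-path and single-cycle statistics then converge in distribution. Every other statistic differs from its limiting polynomial in these by $o(1)$ in $L^2$.

For the last limit, expand (3) as

$$\xi_{uv}+\xi_{u'v'}-\xi_{uv'}-\xi_{u'v}+\sqrt{(1-p)/p}\,(\xi_{uv}\xi_{u'v'}-\xi_{uv'}\xi_{u'v}).$$

Choosing the first term at every edge gives $S_{a,\mathbf n}$. Any other choice touches $j\ge1$ partners. It misses a free vertex of $F$ only if it touches both partners of that vertex. It therefore touches at least $m+j/2$, hence at least $m+1$, free vertices in all. By orthogonality, its normalized average has $L^2$ norm $O(N^{-1/2})$. For bounded degree and fixed $p$, hypercontractivity bounds every $L^r$ norm by a constant times the $L^2$ norm [14, Chapter 10]. ∎

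For $|z|<1$, put

$$L(z)=\sum_mz^mL_m=\exp\sum_kw_k\left(z^kC_k-z^{2k}/2\right).$$

Then $EL_m^2=\psi_m$. From here on, the priors of $x$ and $y$ are conditioned on the first two labels being $s,t$. Let $L_N=E_x\ell_x$, and write $L_N=\sum_m\lambda^mL_{N,m}$, where $L_{N,m}$ collects the monomials with $m$ edges.

Since $Ex_k=0$ for free $k$, every free vertex of a contributing $F$ has degree at least two. So $F$ has at most $m$ free vertices, with equality only for vertex-disjoint cycles on free vertices. The other sets contribute $O(1/N)$ to the squared norm. There are asymptotically $(MN)^m\prod_kw_k^{n_k}/n_k!$ unions of cycles of type $\mathbf n$. Hence $L_{N,m}\to L_m$, jointly with the limits in Lemma 6.3 and in all moments.

**Lemma 6.4** *If $\lambda<\lambda_c$, then under $E_0$ we have $L_N\to L(\lambda)$ in distribution, jointly with the limits above. Moreover, $\limsup_NE_0L_N^{-r}<\infty$ for every $r>0$.*

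*Proof.* Put $\chi=\sqrt N(x,y)$ and $k_N=E_0\ell_x\ell_y=\prod_e(1+\delta^2x_ey_e)^M$. Then $k_N\le e^{\lambda^2\chi^2/2}$. For independent prior draws, Taylor expansion and the central limit theorem give

$$k_N\Rightarrow\exp\left(\lambda^2Z^2/2-\lambda^2/2-\lambda^4/(4M)\right).$$

Bernstein's inequality gives $\Pr(|\chi|\ge u)\le Ce^{-u^2/(2+C\epsilon)}$ for $0\le u\le\epsilon\sqrt N$. Since $\lambda<1$, we can fix $\epsilon$ so small that $(1+\chi^2)k_N1_{\{|(x,y)|\le\epsilon\}}$ is uniformly integrable.

Let $\mathcal E_x$ be the event $E_y[\ell_y1_{\{|(x,y)|>\epsilon\}}]\le N^{-2}$, and put $L_N'=E_x[\ell_x1_{\mathcal E_x}]$. By Lemma 6.1(a), $E_0(L_N-L_N')$ is smaller than every negative power of $N$. Also

$$E_0L_N'^2\le E[k_N1_{\{|(x,y)|\le\epsilon\}}]+N^{-2}\to\Psi(\lambda^2).$$

The sum $\sum_{m\le j}\lambda^mL_{N,m}$ is an orthogonal projection of $L_N$ and is bounded by a power of $N$. Consequently

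$$\limsup_NE_0\Big(L_N'-\sum_{m\le j}\lambda^mL_{N,m}\Big)^2\le\sum_{m>j}\psi_m\lambda^{2m}.$$

Letting $j\to\infty$ proves the joint convergence. In particular, $L_N$ and $1/L_N$ are tight.

On binary data, $\log\ell_x$ is affine in the entries $A_e^{(\mu)}$, with slopes $\theta x_e/(p(1-p))+O(1/N)$. So $\phi=\log L_N$ extends to a convex function of these entries, and

$$\|\nabla\phi\|^2\le C+CL_N^{-2}E_{x,y}[\chi^2\ell_x\ell_y].$$

The part of the last average with $|(x,y)|\le\epsilon$ has bounded $E_0$-mean. The rest is at most $CN\,L_N(N^{-2}+L_N-L_N')$, which tends to zero in probability. Thus there is a constant $C_1$ such that, with probability at least $1/2$, both $\phi\ge-C_1$ and $\|\nabla\phi\|\le C_1$.

By convexity, each such point is at Euclidean distance at least $u/C_1$ from the convex hull of $\mathcal B=\{\phi\le-C_1-u\}$. Talagrand's inequality [15, Theorem 4.1.1] gives, for any product measure on a binary cube,

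$$\Pr(\mathcal B)\Pr(\operatorname{dist}(\cdot,\operatorname{conv}\mathcal B)\ge v)\le e^{-v^2/4}.$$

Hence $\Pr(\mathcal B)\le2e^{-u^2/(4C_1^2)}$, which bounds all negative moments. ∎

### 6.5 Proof of Theorem 3.3

For $T\in\mathcal U_2$, now put $Y=(T-p)/\sigma$. Then

$$\mathrm{RE}_{st}(T)=(1+o(1))\,E_0[Y^2L_N]+O(1/N).$$

*Lower bound.* Apply unbiasedness to $P=p\mathbf 1\mathbf 1^T+z\sigma N^{-1/2}yy^T$, for small $z\ge0$ and $y\in\{\pm1\}^N$. Multiply by $y_1y_2$, average uniformly over $y$, and compare powers of $z$. This gives

$$E_0[YH_{N,m}]=1_{\{m=0\}},\qquad H_{N,m}=\sqrt N\,(MN)^{-(m+1)/2}\sum_F\xi^F,$$

where $F$ runs over sets of $m+1$ colored edges whose odd-degree vertices are exactly 1 and 2.

Such a set has at most $m$ free vertices, with equality exactly for the shapes $(a,\mathbf n)$. As before, the other sets are negligible. By Lemma 6.3, $H_{N,m}$ converges to the coefficient of $z^m$ in

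$$H(z)=L(z)\sum_{a\ge0}z^a\Pi_a.$$

A Gaussian integral gives

$$E\frac{H(z)H(z')}{L(\lambda)}=\frac1{1-zz'}\exp\sum_kw_k(z^k-\lambda^k)(z'^k-\lambda^k)=\frac{\Psi(\lambda^2)}{\Psi(\lambda z)\Psi(\lambda z')}\sum_m\bar\psi_m(zz')^m.$$

Put $Q_{N,m}=\sum_{j\le m}\psi_{m-j}\lambda^{m-j}H_{N,j}$, so that $E_0[YQ_{N,m}]=\psi_m\lambda^m$. The limits of the $Q_{N,m}$ are the coefficients of $\Psi(\lambda z)H(z)$. Their moments are bounded, so Lemma 6.4 makes $Q_{N,m}Q_{N,m'}/L_N$ uniformly integrable. Comparing coefficients above, we obtain

$$E_0[Q_{N,m}Q_{N,m'}/L_N]\to\Psi(\lambda^2)\,\bar\psi_m1_{\{m=m'\}}.$$

Apply Bessel's inequality to $Y\sqrt{L_N}$ and the variables $Q_{N,m}/\sqrt{L_N}$ with $m\le j$. Letting $N\to\infty$ and then $j\to\infty$ gives $\liminf\mathrm{RE}^*_{st}\ge R_M(\lambda)$.

*Upper bound.* Let $\lambda\le1$. Fix $r$ and use only the variables $c_2,\dots,c_r$. Until the last two paragraphs, $\Psi,\psi_m,\bar\psi_m$ refer to the truncated function $\exp\sum_{k\le r}w_ku^k$.

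Take $T$ from Lemma 5.2. Since $Y^2$ has bounded degree, only finitely many $L_{N,m}$ enter $E_0[Y^2L_N]$. Convergence of moments gives

$$\mathrm{RE}_{st}(T)\to\sum_aE\big[({:}g_a(C){:})^2\big],$$

where each $C_k$ now has mean $\lambda^k$ and variance $1/w_k$.

Let $\zeta_k$ be independent circular complex Gaussians with $E|\zeta_k|^2=1/w_k$. The monomials in $\zeta$ are orthogonal, with the same norms as the Wick monomials in the variables $C_k-\lambda^k$. The limit is therefore

$$\sum_aE\big|g_a\big((\lambda^k+\zeta_k)_k\big)\big|^2=\frac1{\Psi(\lambda^2)}\sum_aE|f(\zeta)g_a(\zeta)|^2,\qquad f(c)=\exp\sum_{k\le r}w_k\lambda^kc_k, \tag{9}$$

by a shift of the Gaussian density.

Write $f=\sum_m\lambda^mf_m$, with $f_m=0$ for $m<0$. The polynomials $f_m(\zeta)$ are orthogonal, with $E|f_m(\zeta)|^2=\psi_m$. Also $f_m(z^2,z^3,\dots)=\psi_mz^m$. For a fixed $j$, define

$$h_a=\sum_{m\le j}\lambda^m\Big(\frac{\psi_m}{\bar\psi_m}f_{m-a}-1_{\{a=0\}}f_m\Big),\qquad0\le a\le j.$$

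Then $\sum_az^ah_a(z^2,z^3,\dots)=0$. So $g_a=1_{\{a=0\}}+\pi h_a$ satisfies (4) for every polynomial $\pi$.

Let $\pi$ run through the Taylor polynomials of $1/f$. By dominated convergence, $fg_a$ tends in $L^2$ to

$$\sum_{m\le j}\frac{\psi_m\lambda^m}{\bar\psi_m}f_{m-a}+1_{\{a=0\}}\sum_{m>j}\lambda^mf_m.$$

By orthogonality and (9),

$$\limsup_N\mathrm{RE}^*_{st}\le\frac1{\Psi(\lambda^2)}\Big(\sum_{m\le j}\frac{\psi_m^2}{\bar\psi_m}\lambda^{2m}+\sum_{m>j}\psi_m\lambda^{2m}\Big).$$

Let $j\to\infty$ and then $r\to\infty$. To justify the last limit, note that for every $r$, finite or infinite,

$$m\psi_m=\sum_{k\le\min(r,m)}kw_k\psi_{m-k}\le\bar\psi_m/2.$$

Also $\psi_m$ is at most the coefficient of $u^m$ in $(1-u)^{-1/2}$. Hence $\psi_m^2/\bar\psi_m=O(m^{-3/2})$, uniformly in $r$.

For $\lambda<1$, the bound therefore converges to $R_M(\lambda)$. This lies in $(0,1)$ because $\psi_0=1$ and $\psi_m\le\bar\psi_m$, with $0<\psi_3<\bar\psi_3$. For $\lambda=1$, the numerator stays bounded while the denominator $\exp\sum_{k\le r}w_k$ diverges, so the bound tends to zero. ∎
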